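# Nearly linear complexity of constrained parabolic control with an end-time target: planar domains and boundary control in three dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the complexity of convex optimal control problems for linear parabolic equations with Neumann boundary conditions and an end-time target. The coefficients are bounded, measurable and time-dependent, and the diffusion is uniformly positive. We discretize with the implicit Euler method and linear finite elements, using quasi-uniform time steps and changing quasi-uniform meshes with $h^2\lesssim\tau$. Let $m$ be the number of space-time unknowns and let $R$ bound the data and a solution. We show that a randomized algorithm solves the discrete problem to accuracy $\varepsilon$ in $m\operatorname{polylog}(mR/\varepsilon)$ real arithmetic operations in two situations. The first is space dimension $d\le2$ with $\tau\lesssim h$, with pointwise convex costs and constraints for the control and the final state. The second is boundary control for $d=2,3$, with a quadratic end-time cost and pointwise convex costs and constraints for the control. The control and observation regions are otherwise arbitrary. No regularization is needed, so bang-bang problems are included.

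## 1 Introduction

A basic question about a parabolic control problem is how much more it costs than one simulation of its state equation. For end-time targets, Blank [5] showed that eliminating the state gives a Hessian with spectrum in $[\lambda,\lambda+\gamma]$. Here $\lambda$ is the weight of the control cost and $\gamma$ does not depend on the discretization. She also gave a mesh independent preconditioner for the all-at-once system and left open which formulation is more efficient. The bound for the reduced problem yields $O(\lambda^{-1/2})$ simulations per digit, and in her experiments both approaches slow down for small $\lambda$.

Small or vanishing $\lambda$ occurs in the penalized Hilbert uniqueness method [7] and in bang-bang control [25]. There the control usually acts only on a subregion or on the boundary. Preconditioners that are robust in $\lambda$ exist for certain unconstrained problems [21, 4]. Preconditioners for inequality constraints are analyzed in [23]. The recent bounds of [16] for elliptic problems are uniform in the control and observation regions, but depend on the control cost. With constraints one must also bound the number of outer iterations. Interior point methods do this without regularization, but at a superlinear price. For $d=2$ and $\tau\simeq h$, the algorithm for separable linear programs in [11] gives the exponent $11/6$ on the space-time grid.

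In this paper we show that, under the assumptions listed in the abstract, the whole constrained problem costs one simulation up to logarithmic factors. The accuracy and $\lambda$ enter only through logarithms, and no relation between $\lambda$ and the mesh is required. To our knowledge no such bound was known. For constrained distributed control with $d=3$ and $\tau\simeq h^2$ we obtain only the exponent $11/10$. These are complexity results: they use fast matrix multiplication, and the powers of the logarithm are large.

Our starting point is the observation in [5] that the reduced Hessian differs from $\lambda I$ by a matrix whose rank is at most the dimension of the last finite element space. We use a local version of it. All controls above one small spatial cube, over the entire horizon, act on the final state through polylogarithmically many numbers. We treat these numbers as one block of an interior point method. The number of iterations and the size of the linear systems then depend on the number of time steps only logarithmically. Moreover, the controls above a cube have to be inspected only polylogarithmically often on average.

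Several tools come from earlier work.

- Low-rank structure of parabolic Green's functions is proved in [6], space-time localization is studied in [18], and recovery of elliptic solution operators by probing in [22]. Adding a coarse averaging term to obtain decay goes back to [3] and is related to nudging [2].
- Our path following adapts the robust interior point methods and lazy updates of [9, 17, 13] to the entropic barrier [8, 1]. A nearly linear number of oracle calls for sums of low-dimensional convex functions was obtained in [12].
- Low-rank updates of nested dissection [15] are used in this context in [11].

Section 2 fixes the problem and the notation. In Section 3 the state is eliminated in sparse form. Section 4 treats the resulting saddle point systems and Section 5 the outer iteration. The main result, Theorem 6.1, combines these parts.

## 2 Problem formulation and discretization

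Let $\Omega\subset\mathbb R^d$ be a bounded Lipschitz polytope and $Q=(0,T)\times\Omega$. Let $\alpha,c\in L^\infty(Q)$ with $\alpha\ge\alpha_0>0$. The sign of $c$ is arbitrary. The model problem is
$$\min\ \tfrac12\|y(T)-y_\Omega\|^2_{L^2(\Omega)}+\tfrac\lambda2\|u\|^2_{L^2(Q)},\qquad \partial_ty-\nabla\cdot(\alpha\nabla y)+cy=u,\quad y(0)=y_0,\tag{1}$$
with Neumann boundary conditions. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the scalar product and norm of $L^2(\Omega)$, $\|\cdot\|_1$ for the norm of $H^1(\Omega)$, and $|\cdot|$ for the Euclidean norm.

For $n=1,\dots,N$ let $\tau_n$ be the time step. Let $S_h^{(n)}$ be the space of continuous piecewise linear functions on a simplicial mesh, which may depend on $n$. Every element has diameter at most $h\le1$ and contains a ball of radius $h/C_0$. We assume
$$\tau/C_0\le\tau_n\le\tau,\qquad h^2\le C_0\tau,\qquad \tau(1+\|c\|_\infty)\le\tfrac12.\tag{2}$$
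The number of state unknowns is $m=\sum_n\dim S_h^{(n)}\simeq Nh^{-d}$. With the time averages $\alpha_n,c_n$ we set $a_n(y,\varphi)=(\alpha_n\nabla y,\nabla\varphi)+(c_ny,\varphi)$.

In step $n$ the control acts at points $x_i\in\overline\Omega$, $i\in\mathcal I_n$, with weights $0<\omega_i\le C_0$. The final state is observed at points $x_j\in\overline\Omega$, $j\in\mathcal J$. Each of these families has at most $C_0$ points in any closed element of its mesh. The discrete problem reads
$$\min_u\ J(u)=\sum_if_i(u_i)+\sum_jg_j(y_N(x_j))\tag{3}$$
subject to
$$\tfrac1{\tau_n}(y_n-y_{n-1},\varphi)+a_n(y_n,\varphi)=\sum_{i\in\mathcal I_n}\omega_iu_i\varphi(x_i)\qquad\forall\varphi\in S_h^{(n)}.\tag{4}$$
The functions $f_i,g_j:\mathbb R\to[0,\infty]$ are closed and convex, and their values and proximal points can be computed in $O(1)$ operations. Infinite values express constraints. We write $f(u)=\sum f_i(u_i)$ and $g(v)=\sum g_j(v_j)$. We assume that a minimizer $u^*$ exists and that a number $R\ge1$ is known with $|u^*|,\,J(u^*),\,\|y_0\|\le R$.

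Barycenters of elements give piecewise constant controls on any union of space-time cells. Barycenters of boundary facets give Neumann boundary controls. Take instead a positive quadrature rule of degree two, $f_i(u)=\frac\lambda2\tau_n\omega_iu^2$, and the $L^2$-projection of $y_\Omega$ as target. Then the optimal control consists of point values of $-p_n/\lambda$, where $p_n$ is the discrete adjoint. This is the discretization of (1) in [5] with linear elements.

The end-time cost is called *quadratic* if $g_j(v)=\frac12\omega_j(v-y_{\Omega,j})^2$ with $0\le\omega_j\le C_0$. We speak of the *boundary case* if $d\ge2$, the end-time cost is quadratic, and all control points lie on $\partial\Omega$. We put
$$\nu=d-1\ \text{ in the boundary case},\qquad \nu=d\ \text{ otherwise}.$$

For $0<\varepsilon\le\frac12$, a control $u$ is an *$\varepsilon$-solution* if there is a vector $v$ with
$$f(u)+g(v)\le J(u^*)+\varepsilon,\qquad \max_j|v_j-y_N(x_j)|\le\varepsilon.$$
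Thus control constraints hold exactly, and constraints on the final state hold up to $\varepsilon$. No constraint qualification is assumed.

We count exact real operations, including elementary functions and random numbers. The sparse matrices of (4) and the load vector of $y_0$ are given. Constants $C$ depend only on $\Omega,T,\alpha_0,\|\alpha\|_\infty,\|c\|_\infty$ and $C_0$, and the algorithm may use them. We set $L=\log(mR/\varepsilon)$. The notation $\tilde O(X)$ stands for a bound $CXL^a$, where $a$ depends only on $d$.

Dyadic cubes are half-open. We choose the coordinates so that $\overline\Omega$ lies in one dyadic cube and, for $d\ge2$, no facet of $\Omega$ is parallel to a coordinate hyperplane.

## 3 A sparse form of the reduced problem

Write $y_N(x_j)=(Su+b)_j$. Our aim is a sparse factorization of the dense matrix $S$.

We may assume $c_n\ge1$. Indeed, let $\bar c=1+\|c\|_\infty$ and substitute $y_n=\tilde y_n\prod_{k\le n}(1-\bar c\tau_k)^{-1}$. This gives a scheme of the form (4) with coefficients $\alpha_n/(1-\bar c\tau_n)$ and $(c_n+\bar c)/(1-\bar c\tau_n)$. The columns of $S$ change by factors between $1$ and $e^{2\bar cT}$.

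Let $\mathcal H\subset L^2(Q)$ consist of the functions that are constant in time on each step. Let $Y\subset\mathcal H$ be the subspace with $y_n\in S_h^{(n)}$, and let $P_Y$ be the orthogonal projection onto it. Define $K:Y\to Y$ by
$$(Ky,\varphi)_Q=\sum_n\big[(y_n-y_{n-1},\varphi_n)+\tau_na_n(y_n,\varphi_n)\big],\qquad y_0:=0.$$
Testing with $y$ gives
$$\|y\|_Q^2\le(Ky,y)_Q,\qquad \sum_n\big(\|y_n-y_{n-1}\|^2+\tau_n\|y_n\|_1^2\big)\le C(Ky,y)_Q.\tag{5}$$

For dyadic $\rho\in[h,1]$ we group the time steps, starting from the last one, into slabs of $k_\rho=\lceil\rho^2/\tau\rceil$ steps. The earliest slab may be shorter. A *cell* is the product of a slab with the intersection of $\Omega$ and a dyadic cube of side $\rho$. Let $\Pi_\rho$ be the orthogonal projection onto the functions that are constant on each cell.

**Lemma 3.1.** *For all $y\in Y$,*
$$\|y-\Pi_\rho y\|_Q^2\le C\big(\rho^2(Ky,y)_Q+\rho^4\|Ky\|_Q^2\big).$$

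*Proof.* Let $\bar y$ be the time average of $y$ on each slab. Extend $\bar y$ to $H^1(\mathbb R^d)$ and apply Poincaré's inequality on the cubes. With (5) this gives $\|\bar y-\Pi_\rho y\|_Q^2\le C\rho^2(Ky,y)_Q$.

If $k_\rho=1$, then $y=\bar y$ and we are done. Otherwise $k_\rho\tau\le2\rho^2$, and $k_\rho h^2\le C\rho^2$ by (2). Fix a slab $I$. Let $e_I^2$ be its part of the sum in (5) and let $\|\cdot\|_I$ be the $L^2$-norm on it. Put $F=Ky$. For $\phi\in H^1(\Omega)$, testing step $n$ with the Scott–Zhang interpolant of $\phi$ gives
$$|(y_n-y_{n-1},\phi)|\le C\big(h\|y_n-y_{n-1}\|+\tau\|y_n\|_1\big)\|\phi\|_1+C\tau\|F_n\|\big(\|\phi\|+h\|\phi\|_1\big).$$
We sum within $I$ and use the Cauchy–Schwarz inequality. For every $n\in I$ this yields
$$|(y_n-\bar y,\phi)|\le C\rho\,e_I\|\phi\|_1+C\rho\|F\|_I\big(\|\phi\|+h\|\phi\|_1\big).$$
Take $\phi=y_n-\bar y$, multiply by $\tau_n$ and sum again:
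$$\|y-\bar y\|_I^2\le C\rho^2e_I^2+C\rho^2\|F\|_I\big(\|y-\bar y\|_I+\rho e_I\big).$$
Young's inequality and summation over the slabs finish the proof. ∎

For a constant $\theta\in(0,1]$ we set
$$\sigma=\theta\rho^{-2},\qquad\mathcal R_\sigma=(K+\sigma)^{-1}P_Y,\qquad G_\rho=(K+\sigma P_Y\Pi_\rho)^{-1}P_Y.$$
Applying $\mathcal R_\sigma$ or its adjoint is one forward or backward time-stepping run, which we call a *sweep*.

**Lemma 3.2.** *There are constants $\theta,\delta>0$ such that $\mathcal T=(I-\Pi_\rho)\sigma\mathcal R_\sigma$ has norm at most $\frac14$ on $\mathcal H$, and*
$$G_\rho=\mathcal R_\sigma\sum_{k\ge0}\mathcal T^k,\qquad\|wG_\rho w^{-1}\|\le C.\tag{6}$$
*Here $w$ is either the weight $\exp(\pm\delta x^{(p)}/\rho)$ for a coordinate $x^{(p)}$, or the weight $w_n=\exp(\delta n/k_\rho)$.*

*Proof.* Let $y=\sigma\mathcal R_\sigma F$. Testing with $y$ gives $\|y\|_Q\le\|F\|_Q$ and $(Ky,y)_Q\le\sigma\|F\|_Q^2$. The equation then gives $\|Ky\|_Q\le2\sigma\|F\|_Q$. By Lemma 3.1, $\|\mathcal T\|\le C\sqrt\theta$, and we fix $\theta$ so that this is at most $\frac14$. The series follows from $G_\rho(I-\mathcal T)=\mathcal R_\sigma$.

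Next we show $\|wy\|_Q\le C\|wF\|_Q$ for sufficiently small exponents. Consider first $w=\exp(\pm\beta\sqrt\sigma\,x^{(p)})$ with $\beta\le1$, and put
$$Z_n^2=\|w\nabla y_n\|^2+\sigma\|wy_n\|^2.$$
Write the nodal interpolant of $w^2y_n$ as $w^2y_n+r_n$. On each element $y_n$ is linear, and $w$ varies by a bounded factor because $\sigma h^2\le1$. Hence
$$\|w^{-1}r_n\|+h\|w^{-1}\nabla r_n\|\le C\beta\sqrt\sigma\,h^2Z_n.$$
We test step $n$ with this interpolant. The main terms satisfy
$$\sum_n(y_n-y_{n-1},w^2y_n)\ge0,\qquad a_n(y_n,w^2y_n)+\sigma\|wy_n\|^2\ge(\min\{\alpha_0,1\}-C\beta)Z_n^2.$$
The other terms satisfy
$$\begin{aligned}|(y_n-y_{n-1},r_n)|&\le C\beta h^2(Z_n+Z_{n-1})Z_n,\\ |a_n(y_n,r_n)|+\sigma|(y_n,r_n)|&\le C\beta Z_n^2,\\ \sigma|(F_n,w^2y_n+r_n)|&\le C\sqrt\sigma\|wF_n\|Z_n.\end{aligned}$$
Since $h^2\le C_0\tau$, a small $\beta$ gives $\sum\tau_nZ_n^2\le C\sigma\|wF\|_Q^2$. This implies the claim for the spatial weights.

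For the temporal weight put $q=(1+\sigma\tau/C_0)^{-1}$. Testing step $n$ with $y_n$ gives
$$\|y_n\|\le q\|y_{n-1}\|+C_0(1-q)\|F_n\|.$$
Since $\sigma\tau\ge\theta/k_\rho$, we have $qe^{\beta/k_\rho}\le(1+q)/2$ for small $\beta$. Young's convolution inequality proves the claim for $w_n=e^{\beta n/k_\rho}$.

These weights vary by a bounded factor on each cell, so $\|w\mathcal Tw^{-1}\|\le C$. The three lines theorem, applied to $\zeta\mapsto w^\zeta\mathcal Tw^{-\zeta}$, gives
$$\|w^\eta\mathcal Tw^{-\eta}\|\le4^{\eta-1}C^\eta\le\tfrac12$$
for all small $\eta>0$. In the same way $\|w^\eta\mathcal R_\sigma w^{-\eta}\|\le C/\sigma\le C/\theta$. Summing the series proves (6). ∎

**Theorem 3.3.** *With probability at least $1-\varepsilon$, one can compute in $\tilde O(m)$ operations a vector $\tilde b$ and matrices $A,B$ with a common column set $\mathcal C$ such that*
$$\|S-AB^T\|\le\varepsilon,\qquad|b-\tilde b|\le\varepsilon,\qquad\|A\|,\|B\|\le m^C.$$
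*Moreover:*

- *Every $\kappa\in\mathcal C$ belongs to a dyadic cube of side $\rho_\kappa\in[h,1]$ that meets $\overline\Omega$. At most $CL$ indices belong to the same cube.*
- *Let $\mathcal U_\kappa$ be the concentric cube of side $C_1L\rho_\kappa$, for a suitable constant $C_1$. Then $A_{j\kappa}=0$ for $x_j\notin\mathcal U_\kappa$, and $B_{i\kappa}=0$ for $x_i\notin\mathcal U_\kappa$.*

*Proof.* On an element, point evaluation of linear polynomials is represented by a linear polynomial. Hence, with $G_0=K^{-1}P_Y$,
$$S_{ji}=(G_0\varphi_i,\psi_j)_Q.$$
Here $\varphi_i$ and $\psi_j$ have norm at most $m^C$ and are supported on one element and one time step. For $\psi_j$ this is the last step.

Let $\rho_\ell=2^{1-\ell}$ for $1\le\ell\le\ell_*$, where $h\le\rho_{\ell_*}<2h$. Write $G_\ell,\sigma_\ell,\Pi_\ell$ for the corresponding quantities, and put $\sigma_0\Pi_0=0$. The resolvent identity gives
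$$G_0=G_{\ell_*}+\sum_{\ell=1}^{\ell_*}G_{\ell-1}(\sigma_\ell\Pi_\ell-\sigma_{\ell-1}\Pi_{\ell-1})G_\ell.$$
Expand each projection in the normalized indicator functions $\chi$ of its cells. The sum over $\ell$ then contributes to $S$ the rank-one matrices with entries
$$\pm\sigma_{\ell'}\,(G_{\ell-1}\chi,\psi_j)_Q\,(\varphi_i,G_\ell^*\chi)_Q,$$
where $\ell'\in\{\ell-1,\ell\}$ is the level of $\chi$. We assign such a term to the cube of $\chi$. The contribution of $G_{\ell_*}$ is split into its rows, and row $j$ is assigned to the finest cube containing $x_j$. There are at most $m^C$ terms altogether.

The weighted bound in (6) also holds for $G_0$ with $\rho=1$, since the weights then vary by a bounded factor. By the spatial weights, both factors of a term with cube side $\rho$ are at most $m^Ce^{-\Delta/(C\rho)}$ at distance $\Delta$ from the cube. By the temporal weight, the first factor is at most $m^Ce^{-p/C}$ if $\chi$ lies in the $p$-th slab from the end. We discard all terms with $p>C_1L$ and all entries outside $\mathcal U_\kappa$. For large $C_1$ the total error is at most $\varepsilon/3$, and the remaining terms have the stated structure.

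To compute them, fix a level and one of the retained slabs. Colour the cubes by their integer coordinates modulo $\lceil2C_1L\rceil$. Apply $G_{\ell-1}$ and $G_\ell^*$ to the sum of all $\chi$ of one colour, and read off each column on its box $\mathcal U_\kappa$. The rows of $G_{\ell_*}$ are computed likewise from the functions $\psi_j$, taking one per cube at a time. By the same decay, the other cubes of a colour cause a total error of at most $\varepsilon/3$. The series (6) can be truncated after $O(L)$ terms. Thus $O(L^{d+3})$ sweeps suffice, and one further sweep gives $\tilde b$.

Finally, the matrix of each time step is uniformly spectrally equivalent to $h^{d-2}\mathcal L_n+h^d(\tau^{-1}+\sigma)I$, where $\mathcal L_n$ is the graph Laplacian of the mesh. This matrix is symmetric and diagonally dominant. By [24], such systems can be solved with work equal to the number of nonzeros times a polynomial in the logarithms of the size, the inverse accuracy and the inverse failure probability. We use this solver in a preconditioned Richardson iteration. The time steps and $\mathcal T$ are contractions, so errors in the solves are amplified by at most $m^C$. Each sweep therefore costs $\tilde O(m)$ at the required accuracy. ∎

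## 4 Nested dissection for the reduced saddle point systems

We build a tree of dyadic cubes, starting from a cube that contains $\overline\Omega$. Let $h_D$ denote the side of a cube $D$. If $\nu=d$, we subdivide every cube with $h_D>\rho_{\ell_*}$. In the boundary case we subdivide such a cube only if $\operatorname{dist}(D,\partial\Omega)<h_D$. In that case we also delete all $\kappa$ with $\mathcal U_\kappa\cap\partial\Omega=\emptyset$, because their columns of $B$ vanish.

The tree has at most $Ch_D^{-\nu}$ cubes of side $h_D$. It has $M\le Ch^{-\nu}$ leaves $D_1,\dots,D_M$. Put
$$\mathcal C_k=\{\kappa:\mathcal U_\kappa\cap D_k\ne\emptyset\},\qquad\mathcal J_k=\{j:x_j\in D_k\}.$$
For $\kappa\in\mathcal C_k$ we have $h_{D_k}\le CL\rho_\kappa$. This is trivial for the smallest leaves. For a larger leaf it holds because $\mathcal U_\kappa$ also meets $\partial\Omega$. Counting level by level gives $|\mathcal C_k|\le CL^{d+2}$. Each leaf contains at most $CN$ control points, and their rows of $B$ are supported in $\mathcal C_k$.

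If $\nu=d$, then $|\mathcal J_k|\le C$. In the boundary case we shall arrange $|\mathcal J_k|\le|\mathcal C_k|+1$ in Section 6, by row operations within each leaf. We assume here that this has been done.

Let $x=(q,w)\in\mathbb R^{\mathcal J}\times\mathbb R^{\mathcal C}$, and let $P_kx=(q|_{\mathcal J_k},w|_{\mathcal C_k})$. These vectors have length at most $r=\tilde O(1)$, and leaves with no entries are ignored. For symmetric positive semidefinite matrices $H_k$ we consider
$$\mathcal A=\begin{pmatrix}H&E^T\\E&0\end{pmatrix},\qquad H=\sum_kP_k^TH_kP_k,\qquad E=(A^T,\,-I).\tag{7}$$
We always assume that $x^THx>0$ whenever $q\ne0$.

Two $n\times n$ matrices can be multiplied in $O(n^{5/2})$ operations [10]. The same bound holds for inversion, by block recursion applied to $X^TX$. Put
$$W=h^{-\nu}+h^{-2(\nu-1)},\qquad W'=h^{-\nu}+h^{-5(\nu-1)/2}.$$

**Theorem 4.1.** *The matrix $\mathcal A$ is invertible and can be factorized in $\tilde O(W')$ operations. Each solve then costs $\tilde O(W)$. If $p$ of the matrices $H_k$ are replaced, the factorization can be updated in $\tilde O(\sqrt p\,W)$ operations.*

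*Proof.* We always keep $w_\kappa$ together with its multiplier $\xi_\kappa$. Every principal submatrix that respects these pairs is invertible. Indeed, a null vector satisfies $x^THx=0$, so $q=0$. The constraint rows then give $w=0$, and the rows of $w$ give $\xi=0$.

Attach $q_j$ to the leaf $k$ with $j\in\mathcal J_k$. Attach $(w_\kappa,\xi_\kappa)$ to all leaves with $\kappa\in\mathcal C_k$. Then $\mathcal A$ is a sum of leaf matrices of order at most $2r$, each acting on the unknowns attached to its leaf.

An unknown is *shared* by a tree cube $D$ if it is attached to leaves both inside and outside $D$. Its box $\mathcal U_\kappa$ then meets $\partial D$. On the level with side $\rho$, this is possible for at most $CL(L+h_D/\rho)^{d-1}$ cubes. In the boundary case the box also meets a facet of $\Omega$, which is transversal to the faces of $D$. The cube of $\kappa$ then lies within $CL\rho$ of $D$ and of one of boundedly many planes of dimension $d-2$. This leaves at most $CL^2(L+h_D/\rho)^{d-2}$ cubes. In both cases $D$ shares $\tilde O((h_D/h)^{\nu-1})$ unknowns.

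We eliminate from the leaves upwards. The front $F_D$ is the leaf matrix if $D$ is a leaf, and otherwise the sum of the Schur complements of its children. We eliminate from $F_D$ the unknowns not shared by $D$ and call the resulting Schur complement $Z_D$. The pivot block $F_{11}$ is the Schur complement of one invertible principal submatrix of $\mathcal A$ in another, so it is invertible. We store $F_D$, $F_{11}^{-1}$ and $Z_D$. The order $n_D$ of the front is $\tilde O((h_D/h)^{\nu-1})$. Hence
$$\sum_Dn_D^2=\tilde O(W),\qquad\sum_Dn_D^{5/2}=\tilde O(W'),$$
which proves the first two bounds.

Suppose that a front changes by $XY^T$, where $X$ and $Y$ have $p_D$ columns. Woodbury's formula updates $F_{11}^{-1}$, and $Z_D$ changes by
$$(X_2-F_{21}F_{11}^{-1}X_1)\,(I+Y_1^TF_{11}^{-1}X_1)^{-1}\,(Y_2^T-Y_1^TF_{11}^{-1}F_{12}).$$
The middle inverse exists because the old and the new pivot are invertible. This is again a factorization of width $p_D$. If $p_D\le n_D$, multiplication in blocks of order $p_D$ computes everything in $O(n_D^2\sqrt{p_D})$ operations. If $p_D>n_D$, we recompute the node within the same bound and pass on the change of $Z_D$ with width at most $n_D$. Widths add over the children, so $p_D\le2rp$ for all $D$. Summation over $D$ proves the last bound. ∎

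## 5 Path following with one barrier for each leaf

In this section constants are absolute. Let $V$ be a subspace of $\prod_{k=1}^M\mathbb R^{r_k}$ with $r_k\le r$. Let $\Psi_k$ be a continuous convex function on a closed ball $\mathcal B_k$ centered at the origin, with $|\Psi_k|\le\Theta$ and $\Theta\ge1$. We consider
$$\min\Big\{\Psi(z)=\sum_k\Psi_k(z_k):\ z\in V,\ z_k\in\mathcal B_k\Big\}.\tag{8}$$
In our application a single evaluation of $\Psi_k$ runs through all time steps. We must therefore avoid evaluating every $\Psi_k$ in every iteration.

We write $\|v\|_\Sigma^2=v^T\Sigma v$. Let $\zeta$ be a random vector of dimension at most $r$ whose density is proportional to $e^{-U}$, where $U$ is convex and may take the value $\infty$. Let $\mu$ be its mean and $\Sigma$ its covariance. We use the following known facts.

**(F1)** Linear functionals of $\zeta-\mu$ have subexponential tails on the scale of their standard deviation. In particular $\mathbb E(v\cdot(\zeta-\mu))^4\le C\|v\|_\Sigma^4$ [20, Section 5].

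**(F2)** $\operatorname{Var}U(\zeta)\le r$ [14].

**(F3)** There is $\gamma_0>0$ such that $\|z-\mu\|_{\Sigma^{-1}}\le\gamma_0$ implies $U(z)\le\inf U+Cr$ [20, Section 5].

**(F4)** Suppose that the domain of $U$ is a given ball, on which $|U|\le\Theta'$ with $\Theta'\ge1$. Then $\zeta$ can be sampled within total variation distance $\varepsilon'$ using $\operatorname{poly}(r,\log(\Theta'/\varepsilon'))$ operations and evaluations of $U$ [19, 20].

We call $(\bar\mu,\bar\Sigma)$ *$\delta$-accurate* if $\|\bar\mu-\mu\|_{\Sigma^{-1}}\le\delta$ and $(1-\delta)\Sigma\preceq\bar\Sigma\preceq(1+\delta)\Sigma$. By (F1), the empirical moments of $\operatorname{poly}(r,1/\delta,\log(1/\varepsilon'))$ independent samples are $\delta$-accurate with probability at least $1-\varepsilon'$.

**Lemma 5.1.** *Let $U$ be bounded on a ball and infinite outside it. Let $\mu^+,\Sigma^+$ belong to $U^+(\zeta)=e^\eta(U(\zeta)-\Delta s\cdot\zeta)$, where $\eta\ge0$. If $\ell=\|\Delta s\|_\Sigma+\eta\sqrt r$ is smaller than a suitable constant, then*
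$$e^{-C\ell}\Sigma\preceq\Sigma^+\preceq e^{C\ell}\Sigma,\qquad\|\mu^+-\mu-\Sigma\Delta s\|_{\Sigma^{-1}}\le C(\ell^2+\eta\sqrt r).$$

*Proof.* Along a path $U_x$, $0\le x\le1$, of convex potentials we have $\frac d{dx}\mathbb E\phi=-\operatorname{Cov}(\phi,\dot U_x)$. Let $\varsigma^2=\operatorname{Var}\dot U_x$. The Cauchy–Schwarz inequality and (F1) give
$$\|\dot\mu\|_{\Sigma^{-1}}\le\varsigma,\qquad-C\varsigma\Sigma\preceq\dot\Sigma\preceq C\varsigma\Sigma.\tag{9}$$
First take $U_x=U-x\Delta s\cdot\zeta$. Then $\varsigma=\|\Delta s\|_{\Sigma(x)}$, so $|\dot\varsigma|\le C\varsigma^2$ and hence $\varsigma\le2\ell$. Thus $\Sigma(x)$ stays within a factor $e^{C\ell}$ of $\Sigma$. Since $\dot\mu=\Sigma(x)\Delta s$, the mean moves by $\Sigma\Delta s$ up to an error $C\ell^2$. Next multiply the resulting potential by $e^{x\eta}$. On this path $\varsigma\le\eta\sqrt r$ by (F2), and (9) finishes the proof. ∎

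**Theorem 5.2.** *Let $\mathcal P$ be a suitable polynomial in $r$ and $\log(M\Theta/\varepsilon)$. With probability at least $1-\varepsilon$, a feasible point of (8) with objective error at most $\varepsilon$ is found in at most $\sqrt M\,\mathcal P$ iterations, with the following costs.*

- *Each iteration needs $M\mathcal P$ operations and one projection onto $V$. The projection is orthogonal with respect to a positive definite block diagonal matrix $\bar\Sigma^{-1}$.*
- *If $p_j$ blocks of $\bar\Sigma$ change after iteration $j$, then $\sum_j\sqrt{p_j}\le\sqrt M\,\mathcal P$.*
- *The whole run needs $M\mathcal P$ evaluations of single functions $\Psi_k$ and $M\mathcal P$ further operations.*

*Proof.* **The method.** We maintain $z\in V$, $s\in V^\perp$ and $t>0$. Let $\mu_k,\Sigma_k$ belong to the potential
$$U_k(\zeta)=t\Psi_k(\zeta)-s_k\cdot\zeta\quad\text{on }\mathcal B_k.$$
Put $\gamma_k=\|z_k-\mu_k\|_{\Sigma_k^{-1}}$. For a small constant $\gamma_*\le\gamma_0$ set
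$$\Lambda=\frac2{\gamma_*}\log(400M^{3/2}),\qquad\delta=\frac1{100\Lambda},\qquad\eta=\frac{\gamma_*\delta}{\sqrt{Mr}}.$$
Note that $\delta\le\gamma_*/1000$. We shall keep $\delta$-accurate estimates $(\bar\mu_k,\bar\Sigma_k)$ and the invariant
$$\Phi=\sum_ke^{\Lambda\gamma_k}\le e^{\Lambda\gamma_*}.\tag{10}$$
It implies $\gamma_k\le\gamma_*$ for all $k$.

We start with $z=s=0$ and $t=\gamma_*/(C\Theta)$. For $t=0$ the distributions are uniform and have mean zero. Hence (9) gives $\gamma_k\le\gamma_*/2$ at the start, and (10) holds.

In each iteration we compute $\bar\gamma_k=\|z_k-\bar\mu_k\|_{\bar\Sigma_k^{-1}}$. Let $\beta\in\mathbb R^M$ be the unit vector with entries proportional to $\exp(\Lambda\max\{\bar\gamma_k,\gamma_*/2\})$. Put
$$v_k=-\delta\beta_k(z_k-\bar\mu_k)/\bar\gamma_k,$$
with $v_k=0$ if $\bar\gamma_k=0$. Let $\Delta z$ be the $\bar\Sigma^{-1}$-orthogonal projection of $v$ onto $V$, and let $\Delta s=\bar\Sigma^{-1}(\Delta z-v)\in V^\perp$. The update is
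$$z^+=z+\Delta z,\qquad s^+=e^\eta(s+\Delta s),\qquad t^+=e^\eta t.$$
By orthogonality, $\|\Delta s\|_{\bar\Sigma}\le\|v\|_{\bar\Sigma^{-1}}\le\delta$. The computable step lengths
$$\ell_k=\|\Delta s_k\|_{\bar\Sigma_k}+\eta\sqrt r$$
therefore satisfy $|\ell|\le2\delta$. We stop when $t\ge CMr/\varepsilon$. The number of iterations is $n_{\rm it}=O(\eta^{-1}\log(Mr\Theta/\varepsilon))$.

**The invariant.** Put $e_k=z_k-\mu_k$ and $\Gamma_k=\max\{\gamma_k,\gamma_*/2\}$. Accuracy of the estimates gives $|\bar\gamma_k-\gamma_k|\le2\delta$. We claim that
$$\|e_k+v_k\|_{\Sigma_k^{-1}}\le\Gamma_k-\delta\beta_k/2.\tag{11}$$
If $\gamma_k\ge\gamma_*/4$, the vectors $(z_k-\bar\mu_k)/\bar\gamma_k$ and $e_k/\gamma_k$ differ in this norm by at most $3\delta/\bar\gamma_k\le\frac12$, which gives (11). Otherwise the left-hand side is at most $\gamma_*/4+2\delta$, and (11) holds as well.

Now write
$$z_k^+-\mu_k^+=(e_k+v_k)+(\bar\Sigma_k-\Sigma_k)\Delta s_k-(\mu_k^+-\mu_k-\Sigma_k\Delta s_k).$$
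By accuracy and Lemma 5.1, the last two terms have $\Sigma_k^{-1}$-norm at most $C(\delta\ell_k+\eta\sqrt r)$. The whole vector thus has norm at most $2\gamma_*$. Passing to $\Sigma_k^+$ multiplies this norm by at most $e^{C\ell_k}$. Consequently
$$\gamma_k^+\le\Gamma_k-\delta\beta_k/2+\xi_k,\qquad\xi_k=C(\gamma_*\ell_k+\eta\sqrt r).$$
We have $|\xi|\le3C\gamma_*\delta$, and we fix $\gamma_*$ so that $|\xi|\le\delta/10$.

Let $a_k=e^{\Lambda\Gamma_k}$ and $x=\Lambda(\xi-\delta\beta/2)$. Since $\Lambda\delta=0.01$, we have $|x|\le0.006$ and $a\cdot\beta\ge e^{-0.04}|a|\ge0.9|a|$. Using $e^{x_k}\le1+x_k+x_k^2$, we obtain
$$\Phi^+\le\sum_ka_k+a\cdot x+|a||x|^2\le\sum_ka_k-\frac{|a|}{400}\le\Big(1-\frac1{400\sqrt M}\Big)\sum_ka_k.$$
By (10) and the choice of $\Lambda$,
$$\sum_ka_k\le\Phi+Me^{\Lambda\gamma_*/2}\le\Big(1+\frac1{400\sqrt M}\Big)e^{\Lambda\gamma_*}.$$
Thus (10) is preserved.

**Accuracy of the result.** By (10) and (F3), we have $z_k\in\mathcal B_k$ and $U_k(z_k)\le\min U_k+Cr$. Since $s\cdot z=0$, every $z'\in\prod\mathcal B_k$ satisfies
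$$t\Psi(z)\le t\Psi(z')-s\cdot z'+CMr.\tag{12}$$
For $z'\in V$ we have $s\cdot z'=0$, so the objective error is at most $CMr/t$. At termination this is at most $\varepsilon$. If we instead choose $z'$ to maximize $s\cdot z'$, then (12) shows that $|U_k|\le CM(t\Theta+r)$ on $\mathcal B_k$. Hence (F4) applies at polylogarithmic cost throughout the run.

**Maintaining the estimates.** To *refresh* a block means to compute $\delta/4$-accurate estimates from new samples. All blocks are refreshed at the start. Put $\delta'=\delta/(C_2\log(2n_{\rm it}))$ with a large constant $C_2$. After iteration $j$, for every $i\ge0$ with $2^i\mid j$, we refresh each block whose lengths $\ell_k$ over the last $2^i$ iterations sum to more than $\delta'$.

The iterations since the last refresh of a block form a union of $O(\log(2n_{\rm it}))$ dyadic intervals. On each of them its lengths sum to at most $\delta'$. Their total is therefore at most $C\delta/C_2$. By Lemma 5.1 and induction over the iterations, the estimates remain $\delta$-accurate if $C_2$ is large.

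The sum of $2^i$ consecutive vectors $\ell$ has norm at most $2^{i+1}\delta$. A test with index $i$ therefore selects at most $(2^{i+1}\delta/\delta')^2$ blocks. It is performed at most $n_{\rm it}/2^i$ times. Hence
$$\sum_jp_j\le Cn_{\rm it}^2\log^2(2n_{\rm it}),\qquad\sum_j\sqrt{p_j}\le Cn_{\rm it}\log^2(2n_{\rm it}).$$
The functions $\Psi_k$ are evaluated only during refreshes, so the stated costs follow. Finally, we allow each refresh a conditional failure probability of $\varepsilon$ divided by the bound on the number of refreshes, and apply a union bound. ∎

## 6 Complexity of the control problem

**Theorem 6.1.** *Under the assumptions of Section 2, a randomized algorithm computes an $\varepsilon$-solution of (3), (4) with probability at least $1-\varepsilon$ in*
$$\tilde O\big(m+h^{-3\nu/2}+h^{2-5\nu/2}\big)$$
*operations. If the end-time cost is quadratic, the computed control satisfies $J(u)\le J(u^*)+\varepsilon$.*

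*Proof.* We call a quantity *moderate* if it is at most $(mR/\varepsilon)^C$. If the end-time cost is quadratic, we first absorb the factors $\sqrt{\omega_j}$ and the target into $S$ and $b$, so that $g(v)=\frac12|v|^2$. Theorem 3.3 remains valid. In all cases $\|S\|$, $|b|$ and the norm of $v^*=Su^*+b$ are moderate.

**A penalized problem.** Apply Theorem 3.3 with accuracy $\varepsilon_1=(mR/\varepsilon)^{-C_3}$. This changes $L$ only by a constant factor. Put $\hat f=f+\frac{\varepsilon_1}2|\cdot|^2$, $\hat g=g+\frac{\varepsilon_1}2|\cdot|^2$ and
$$\hat J(u,v)=\hat f(u)+\hat g(v)+\frac1{2\varepsilon_1}|AB^Tu+\tilde b-v|^2.$$
For large $C_3$ we have $\min\hat J\le\hat J(u^*,v^*)\le J(u^*)+\varepsilon/2$.

Suppose that $\hat J(u,v)\le\min\hat J+\varepsilon/2$. Then $\hat J(u,v)\le2R$, and all its terms are nonnegative. Thus $|u|\le2\sqrt{R/\varepsilon_1}$, and
$$f(u)+g(v)\le J(u^*)+\varepsilon,\qquad|Su+b-v|\le4\sqrt{R\varepsilon_1}+\varepsilon_1\le\varepsilon.\tag{13}$$
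For a general end-time cost this is the assertion. In the quadratic case (13) gives $J(u)\le J(u^*)+4\sqrt R\,\varepsilon$, and we run the algorithm with $\varepsilon/(4\sqrt R)$ in place of $\varepsilon$. It remains to minimize $\hat J$ to accuracy $\varepsilon/2$.

In the boundary case, $\hat J$ is invariant when one orthogonal transformation is applied to $v$ and to the rows of $(A,\tilde b)$. The rows in $\mathcal J_k$ have at most $|\mathcal C_k|+1$ nonzero columns. A QR decomposition on each leaf therefore makes all but $|\mathcal C_k|+1$ of these rows vanish, at a total cost of $\tilde O(h^{-d})$. The corresponding entries of $v$ vanish at the minimum and are dropped. This is the reduction announced in Section 4.

**The dual problem.** Denoting convex conjugates by a star, the dual problem is to minimize
$$\psi(q)=\hat f^*(-BA^Tq)+\hat g^*(q)+\tfrac{\varepsilon_1}2|q|^2-\tilde b\cdot q.$$
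Define $u(q)=\nabla\hat f^*(-BA^Tq)$ and $v(q)=\nabla\hat g^*(q)$. The minimizer $\hat q$ of $\psi$ yields the minimizer $(u(\hat q),v(\hat q))$ of $\hat J$, and $\varepsilon_1\hat q$ is its residual. Hence $|\hat q|$, $|u(\hat q)|$ and $|v(\hat q)|$ are moderate.

The maps $u(q)$ and $v(q)$ have moderate Lipschitz constants. Moreover,
$$\hat f(u(q))=-BA^Tq\cdot u(q)-\hat f^*(-BA^Tq),$$
and a corresponding identity holds for $\hat g$. So $q\mapsto\hat J(u(q),v(q))$ has a moderate Lipschitz constant on $|q-\hat q|\le1$. Since $\psi$ is $\varepsilon_1$-strongly convex, it suffices to minimize $\psi$ to accuracy $(mR/\varepsilon)^{-C}$.

**Grouping by leaves.** Let $V=\{(P_kx)_k:\ x=(q,w),\ w=A^Tq\}$ and
$$\Psi_k(P_kx)=\sum_{i:\,x_i\in D_k}\hat f_i^*\big(-(Bw)_i\big)+\sum_{j\in\mathcal J_k}\Big(\hat g_j^*(q_j)+\tfrac{\varepsilon_1}2q_j^2-\tilde b_jq_j\Big).$$
The first sum runs over all time steps, but depends only on $w|_{\mathcal C_k}$. So $\Psi_k$ is a convex function of $\tilde O(1)$ variables. It can be evaluated in $\tilde O(N)$ operations by means of proximal points. On $V$ we have $\sum_k\Psi_k=\psi$.

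Choose balls $\mathcal B_k$ of moderate radius that contain $P_k(\hat q,A^T\hat q)$. The functions $\Psi_k$ are moderate on these balls, because
$$\xi u_i^*-\hat f_i(u_i^*)\le\hat f_i^*(\xi)\le\xi^2/(2\varepsilon_1),$$
and likewise for $\hat g_j^*$.

We now apply Theorem 5.2 with $M\le Ch^{-\nu}$. All function evaluations together cost $\tilde O(MN)=\tilde O(m)$. Each projection is a system (7) with $H_k=\bar\Sigma_k^{-1}$. By Theorem 4.1, the remaining work is
$$\tilde O\Big(W'+\sqrt M\,W+W\sum_j\sqrt{p_j}\Big)=\tilde O(h^{-\nu/2}W)=\tilde O\big(h^{-3\nu/2}+h^{2-5\nu/2}\big).$$
The control $u(q)$ is recovered in $\tilde O(m)$ operations. The two failure probabilities sum to less than $\varepsilon$. ∎

Since $m\simeq\tau^{-1}h^{-d}$, we obtain the result announced in the introduction.

**Corollary 6.2.** *Under the assumptions of Section 2, the cost in Theorem 6.1 is $\tilde O(m)$*

- *for $d\le2$ and $\tau\le C_0h$;*
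- *in the boundary case for $d=2$ and $d=3$.*

*For general problems with $d=3$ and $\tau\le C_0h^2$ it is $\tilde O(m^{11/10})$.*

Consider, for example, a quadratic end-time cost, the control cost $\frac\lambda2\|u\|^2$ with $\lambda\ge0$, and fixed box constraints. For fixed data, $R$ is then polynomial in $m$, uniformly in $\lambda\in[0,1]$. In the discrete norms of the cost functional,
$$\|y_N-y_N^*\|^2+\lambda\|u-u^*\|^2\le2\big(J(u)-J(u^*)\big)\le2\varepsilon.$$
So the observed part of the optimal final state is obtained to any accuracy, also for $\lambda=0$.

Without constraints the outer iteration is not needed.

**Corollary 6.3.** *Under the assumptions of Section 2, let the end-time cost be quadratic and let $f_i(u)=\frac12\lambda_iu^2$ with $\lambda_i\ge0$. Then the conclusion of Theorem 6.1 holds with $\tilde O(m+h^{-5(\nu-1)/2})$ operations. In particular, the cost is $\tilde O(m)$ also for $d=3$ and $\tau\le C_0h^2$, for arbitrary control and observation regions.*

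*Proof.* The functions $\Psi_k$ are quadratic, and their Hessians $H_k$ are assembled in $\tilde O(m)$ operations. The matrix $H$ is block diagonal in $(q,w)$ with a positive definite $q$-block. One system (7) therefore gives $\hat q$, and Theorem 4.1 applies. ∎

For the penalized Hilbert uniqueness method with fixed data and the standard weights, $R$ is polynomial in $m$ and $1/\lambda$. The penalty parameter thus enters only through $\log(1/\lambda)$.

## 7 Conclusions

In the nearly linear cases of Corollaries 6.2 and 6.3, the control problem costs as much as one run of the state equation, up to logarithmic factors. This gives an asymptotic answer, for these cases, to the question raised in [5]. Elimination of the state is optimal up to logarithms, since a method for the all-at-once system needs order $m$ operations just to write down its unknowns.

Fast matrix multiplication is not needed if the time steps are small enough. With classical multiplication, the update of a front in Theorem 4.1 costs $O(n_D^2\min\{p_D,n_D\})$, which is $O(n_D^{5/2}\sqrt{p_D})$. The bound of Theorem 6.1 then becomes $\tilde O(m+h^{-\nu/2}W')$. This is still nearly linear for $d=2$ with $\tau\lesssim h^{3/2}$, and in the boundary case for $d=3$ with $\tau\lesssim h^{1/2}$.

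We have not analyzed rounding errors and make no claim about practical running times. In contrast to [5], we need uniformly positive diffusion, quasi-uniform discretizations and the step condition (2). The grouping of all time steps relies on the end-time target and does not cover tracking over the whole horizon. We do not know whether constrained distributed control in three dimensions has nearly linear complexity.
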